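# On the exact capacity gap of sparse Gaussian sensing at sub-Landau rates

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A coded signal with $q$ non-zero elements out of $n$ is observed through $p<q$ noisy measurements, using an i.i.d. complex Gaussian matrix known only at the receiver. Peleg and Shamai placed the largest sum of the message rate and the support entropy between the capacity of a $p\times q$ MIMO channel and $p\log(1+SNR)$. Their two bounds differ by at least a constant times $\lambda^2p^2/q$, where $\lambda=SNR/(1+SNR)$. This work shows that the true distance from $p\log(1+SNR)$ is $\lambda^2p^2/n$ up to absolute constant factors, for all $p<q\le n$ and at every SNR. When $p/n\to0$ the distance is given by an explicit series up to a factor tending to one, uniformly in $q$ and in the SNR. This value is approached by symbols of nearly constant modulus, and the matching converse covers all input distributions.

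## 1 INTRODUCTION

Coding makes it possible to recover a sparse signal and its support from fewer measurements than there are non-zero elements. Peleg and Shamai [1] established this by regarding the support as a channel state which the receiver must learn, as in state amplification [2]. When the transmitter knows the support in advance, their Theorem 1 describes the capacity region by one number, the maximal mutual information $I_M$. They bound it from below by the capacity $I_{MIMO}$ of the Multiple Input Multiple Output (MIMO) channel [3] with $q$ inputs, and from above by $p\log(1+SNR)$, where SNR is the signal to noise ratio. They leave open whether the Gaussian codebook can be improved. In this work we locate $I_M$ for Gaussian sensing matrices.

Most of the related literature evaluates the mutual information of a prescribed input. The paper [4] treats Bernoulli-Gaussian inputs by the replica method, and [5] uses a large-system formula for such inputs to revisit the coding problems of [1]. The replica formula for i.i.d. inputs and real Gaussian matrices is proved, under technical conditions, in [6] and [7]. These results keep the SNR and the ratios of the dimensions fixed and have an error of $o(n)$. The works [8] and [9] treat sublinear sparsity at the scale of the support entropy. The same channel appears in generalized spatial modulation, for which [10] gives capacity bounds. For a single active input chosen from a growing set, [11] observed that the rate approaches that of $p$ parallel Gaussian channels.

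The closest work in method is that of Reeves [12]. It identifies the distance from the Gaussian capacity with a relative entropy and bounds it by a second moment conditioned on the output. For real, zero-mean, white inputs of constant energy, [12, Theorem 11] gives the bound $p^{1/4}(1+2\,SNR)^{p/4}n^{-1/2}$. The dependence on the SNR matters here, because support recovery requires $(1+SNR)^p\ge\binom nq$.

This paper gives bounds which are uniform in the SNR and optimizes over all inputs. We find the order of $p\log(1+SNR)-I_M$ for all $p<q\le n$, and its leading constant when $p/n\to0$. We start from the conditional second moment of [12], which by itself loses a factor of two. The factor is recovered by first removing from the likelihood ratio the contribution of the individual columns of the matrix. This is similar in spirit to small subgraph conditioning [13].

Section 2 gives the model, some explicit bounds and the main theorem. Section 3 proves achievability and section 4 the converse. Section 5 draws the consequences for large systems and section 6 concludes. Two overlap estimates are proved in the appendix. Logarithms are natural.

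## 2 CHANNEL MODEL AND PRELIMINARY BOUNDS

### 2.1 The model

Let $1\le p<q\le n$ and $0<SNR<\infty$. The channel of [1] is

$$\mathbf y=\mathbf A\mathbf x+\mathbf z.\tag{1}$$

The $p\times n$ matrix $\mathbf A$ has independent columns $\mathbf a_i$ with law $Q=\mathcal{CN}(0,\mathbf I_p)$. It is drawn anew at each channel use and is revealed only to the receiver. The noise has i.i.d. $\mathcal{CN}(0,q/SNR)$ elements. The support $b$ is a uniformly distributed set of $q$ indices, $\mathbf x$ vanishes outside $b$, and $E\|\mathbf x\|^2=q$. We denote by $\mathbf x^0$ the vector of the $q$ elements on the support. Put

$$I_M=\sup_{P(\mathbf x^0|b)}I(\mathbf x;\mathbf y|\mathbf A),\qquad \Delta=p\log(1+SNR)-I_M .$$

We take the operational meaning of $I_M$ from [1, Theorem 1]. With the supports known non-causally at the transmitter, a message of rate $R_c$ and the supports can both be decoded reliably if $R_c+\log\binom nq<I_M$, and only if $R_c+\log\binom nq\le I_M$.

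The following abbreviations are used throughout:

$$\lambda=\frac{SNR}{1+SNR},\quad t=\frac\lambda q,\quad \sigma=pt,\quad \rho=\frac qn,\quad \kappa=\rho\sigma=\frac{\lambda p}{n},$$

$$\Lambda=\frac{\lambda^2p^2}{n}=n\kappa^2=q\sigma\kappa=\frac{\sigma^2q^2}{n},\qquad N_k=\binom{p+k-1}{k}.$$

Note that $t<1/2$ and $\sigma<1$.

### 2.2 Initial analysis

Set $\mathbf v=\mathbf x/\sqrt q$ and rescale the output, so that from now on

$$\mathbf y=\sqrt\lambda\,\mathbf A\mathbf v+\sqrt{1-\lambda}\,\mathbf z,\qquad \mathbf z\sim Q .$$

Since $E\|\mathbf y\|^2=p$, we have as in [12] that $I(\mathbf x;\mathbf y|\mathbf A)=p\log(1+SNR)-D$, where

$$D=D(P_{\mathbf A\mathbf y}\|P_{\mathbf A}\times Q)=D(P_{\mathbf y}\|Q)+I(\mathbf A;\mathbf y).\tag{2}$$

Thus $\Delta$ is the infimum of $D$ over the inputs.

Let $\Delta_l$ be $p\log(1+SNR)$ minus the capacity of the unconstrained MIMO channel with $l\ge p$ inputs. Dropping the sparsity constraint gives $\Delta\ge\Delta_n$, and the bound $I_M\ge I_{MIMO}$ of [1] reads $\Delta\le\Delta_q$.

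Let $\mathbf W$ be a $p\times p$ complex Wishart matrix with $l$ degrees of freedom, and let $s$ be a uniformly chosen eigenvalue of $\mathbf W/l-\mathbf I$. By [3], $\Delta_l=pE\psi(\lambda s)$ with $\psi(x)=x-\log(1+x)$. The Wishart moments are $Es=0$, $Es^2=p/l$ and $Es^3=(p^2+1)/l^2$.

We have $\psi(x)\ge x^2/(2+4x/3)$ for $x>-1$, because the difference vanishes at zero and has derivative $x^3/[(1+x)(3+2x)^2]$. The Cauchy-Schwarz inequality then gives

$$\Delta_l\ge\frac{p\lambda^2}{2}\,\frac{(Es^2)^2}{Es^2+\frac23\lambda Es^3}\ge\frac{\lambda^2p^2}{2l}\Big(1+\frac{4\lambda p}{3l}\Big)^{-1}\ge\frac3{14}\,\frac{\lambda^2p^2}{l}.\tag{3}$$

In the other direction $\psi(\lambda s)\le\lambda^2(\psi(s)+s^2/2)$, as is seen by considering the two signs of $s$. For $l=q$, $\det\mathbf W$ is a product of gamma variables of shapes $q-j+1$, $1\le j\le p$, whose mean logarithms are at least $\log(q-j)$. Hence

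$$pE\psi(s)\le\sum_{j=1}^p\log\frac q{q-j}\le\log\frac{(p+1)^p}{p!}\le p,\qquad\text{and so}\qquad\Delta\le\Delta_q\le\tfrac32\lambda^2p.\tag{4}$$

### 2.3 The second moment and a computable bound

For complex $|r|<1$, let $L_r(\mathbf a,\mathbf y)$ be the density at $\mathbf y$ of $\mathcal{CN}(r\mathbf a,(1-|r|^2)\mathbf I)$ relative to $Q$. It is also the density, relative to $Q\times Q$, of a standard Gaussian pair with correlation $r$.

By Mehler's formula for complex Hermite polynomials [14], the average of $L_r$ over the phase of $r$ is $\sum_{k\ge0}|r|^{2k}\mathcal K_k(\mathbf a,\mathbf y)$. Here $\mathcal K_k$ is the reproducing kernel of the Hermite polynomials of bidegree $(k,k)$, a space of dimension $N_k^2$. The functions $\mathcal K_k/N_k$ are orthonormal under $Q\times Q$, and their means under correlation $r$, $|r|\le1$, are $N_k|r|^{2k}$.

Fix $\mathbf y$ and write $S=\|\mathbf y\|^2$. Put $m(r)=L_r(\mathbf y,\mathbf y)$. Its phase average at $|r|=u$ is

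$$\bar m(u)=(1-u^2)^{-p}\exp\Big(-\frac{2Su^2}{1-u^2}\Big)I_0\Big(\frac{2Su}{1-u^2}\Big)=1+\sum_{k\ge1}c_ku^{2k},\tag{5}$$

where $I_0$ is the modified Bessel function. The coefficients $c_k=\mathcal K_k(\mathbf y,\mathbf y)$ are nonnegative and have mean $N_k^2$ under $Q$.

Suppose that $\|\mathbf v\|=1$. Then $\mathbf y\sim Q$ independently of $\mathbf v$. Given $\mathbf y$, the density of $\mathbf A$ relative to $P_{\mathbf A}$ is $L=E_{\mathbf v}L_{\mathbf v}$, where $L_{\mathbf v}=L_{\sqrt\lambda}(\mathbf A\mathbf v,\mathbf y)$. So $D=ED_{\mathbf y}$ with $D_{\mathbf y}=E_{\mathbf A}[L\log L]$. For every bounded function $T(\mathbf A)$, Jensen's inequality gives

$$D_{\mathbf y}\le E_{\mathbf A}[LT]+\log E_{\mathbf A}[L^2e^{-T}].\tag{6}$$

Let $(b',\mathbf v')$ be an independent copy of $(b,\mathbf v)$ and define

$$J=|b\cap b'|,\qquad \omega=|\mathbf v^H\mathbf v'|,\qquad r=\lambda\mathbf v^H\mathbf v',\qquad u=|r|.$$

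The outputs produced by $\mathbf v$ and $\mathbf v'$ with a common matrix and independent noises form a standard pair with correlation $r$. Therefore

$$E_{\mathbf A}[L_{\mathbf v}L_{\mathbf v'}]=m(r).\tag{7}$$

As a first application, take $\mathbf x^0$ uniform on its sphere. Given $J$, the beta moments give $E\omega^{2k}=k!\,(J)_k/(q)_k^2$, where $(\cdot)_k$ is the rising factorial. Equations (5)–(7) with $T=0$, and Jensen's inequality in $\mathbf y$, yield

$$\Delta\le\log E\sum_{k\ge0}\frac{(p)_k^2\,(J)_k}{(q)_k^2\,k!}\,\lambda^{2k},\tag{8}$$

with $J$ hypergeometric. For $p=3$, $q=8$, $n=1000$ this is below 0.012 nats at every SNR, whereas the distance between the bounds of [1] tends to 0.64 nats at high SNR.

### 2.4 The capacity gap

The sharp expression is

$$\Delta^*=\frac{q^2}{2n}\sum_{k\ge1}\binom{p+k-1}{k}^2\Big(\frac\lambda q\Big)^{2k}.\tag{9}$$

For $k\ge2$ we have $tN_k/N_{k-1}\le(q+k-2)/(kq)\le1/2$. Hence $N_kt^k\le2^{1-k}\sigma$ and

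$$\tfrac12\Lambda\le\Delta^*\le\tfrac23\Lambda.\tag{10}$$

*Theorem 1*: Consider the channel (1) with a Gaussian matrix, $1\le p<q\le n$ and any $SNR>0$. With the support known non-causally at the transmitter, the capacity region is

$$R_c+\log\binom nq\le p\log(1+SNR)-\Delta,$$

where $\Delta$ has the following properties.

(a) There is an absolute constant $C_0$ such that

$$\frac3{14}\,\frac{\lambda^2p^2}{n}\le\Delta\le C_0\,\frac{\lambda^2p^2}{n}.$$

(b) For every $\eta>0$ there is $\delta>0$, depending only on $\eta$, such that $p/n\le\delta$ implies

$$(1-\eta)\Delta^*\le\Delta\le(1+\eta)\Delta^*.$$

Both estimates remain valid if the supremum defining $I_M$ is taken also over the distribution of the support.

Part (a) follows from part (b). Its lower bound is (3) with $l=n$. By (b) and (10) there is an absolute $\delta_0$ such that $\Delta\le\Lambda$ for $p/n\le\delta_0$. For $p/n>\delta_0$, (4) gives $\Delta\le3\Lambda/(2\delta_0)$.

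For part (b) it suffices to show that every sequence of parameters with $p/n\to0$ has a subsequence on which $\Delta=\Delta^*+o(\Lambda)$. We fix such a sequence, so that $n\to\infty$ and $\kappa\to0$. We may assume that $p$ is either constant or tends to infinity.

## 3 ACHIEVABILITY WITH SYMBOLS OF NEARLY CONSTANT MODULUS

### 3.1 The input

Fix $0<\epsilon\le1/20$. Let $\gamma_1,\dots,\gamma_{q-1}$ be independent and uniform on $[-\frac12,\frac12]$, and let $\gamma_0=\gamma_q=0$. Independently of $b$, give the elements of $\mathbf x^0$ independent uniform phases and the energies

$$|x^0_j|^2=1+\epsilon(\gamma_j-\gamma_{j-1}).\tag{11}$$

Each energy has mean one and lies in $[1-\epsilon,1+\epsilon]$, and $\|\mathbf v\|=1$. The small variation of the amplitudes provides the degrees of freedom needed at high SNR. For this input

$$E\omega^2=1/n,\qquad EJ=q^2/n,\qquad \omega\le(1+\epsilon)J/q .$$

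We separate the pairs of inputs in the event

$$\mathcal B=\{J\ge2\ \text{ and }\ \max(u,t)>\epsilon\}.$$

This event is empty unless $\lambda>\epsilon$. Outside it $u\le0.525$.

Fix also $M>1$. In sections 3.2 and 3.3 we assume $1/M\le S/p\le M$. The constants $C$ and those in $O(\cdot)$ may depend on $M$, and on $p$ when it is constant, but not on $\epsilon$ unless this is indicated. Each estimate holds from some point of the sequence on, uniformly in $\mathbf y$.

### 3.2 The contribution of a single column

Put $w=\mathbf y^H\mathbf a/\|\mathbf y\|$. The density of $\mathcal{CN}(\mu\mathbf y,(1-\nu)\mathbf I)$ relative to $Q$, averaged over the phase of $\mu$, is

$$\ell_{\alpha,\beta}(\mathbf a)=(1-\nu)^{-p}\exp\Big(-\frac{\alpha+\nu\|\mathbf a\|^2}{1-\nu}\Big)I_0\Big(\frac{2\sqrt\alpha\,|w|}{1-\nu}\Big),\qquad\alpha=S|\mu|^2,\quad\beta=p\nu .$$

We use it in the range $0\le\alpha,\beta\le20M$, $\nu\le4/5$. The function $I_0(2\sqrt x)=\sum x^k/k!^2$ and its first two derivatives are at most $e^{2\sqrt x}$. So in this range $\ell_{\alpha,\beta}$ and its derivatives of order at most two in $(\alpha,\beta)$ are bounded by

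$$F(\mathbf a)=C(1+\|\mathbf a\|^2/p)^2e^{C|w|}.$$

Each moment of $F$ under $Q$ is bounded uniformly in $p$. Inner products and norms of functions below are in $L^2(Q)$.

Define $h=(\ell_{St,\sigma}-1)/\sigma$. It has mean zero and $|h|\le CF$. The function $\ell_{St,\sigma}$ is the phase average of $L_{\sqrt t}(\cdot,\mathbf y)$. As in (7), $\langle L_{r_1},L_{r_2}\rangle=m(r_1\bar r_2)$. Therefore

$$V:=\|h\|^2=\frac{\bar m(t)-1}{\sigma^2}=O(1),\qquad E_{\mathbf y\sim Q}V=\frac{2\Delta^*}{\Lambda},\tag{12}$$

where the last expectation is over all $\mathbf y$.

Let $f$ be $h$ clipped to $[-\kappa^{-1/2},\kappa^{-1/2}]$ and then centered under $Q$. Then $|f|\le2\kappa^{-1/2}$, $|f|\le CF$ and $\|f-h\|\to0$. Since $f$ is invariant to the phase of $\mathbf a$, its mean under $\mathcal{CN}(\mu\mathbf y,(1-\nu)\mathbf I)$ is $\phi(\alpha,\beta)=\langle f,\ell_{\alpha,\beta}\rangle$. The first and second derivatives of $\phi$ are $O(1)$, and

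$$\phi(0,0)=0,\qquad\phi(St,\sigma)=\sigma(V+o(1)),\qquad\langle f^2,\ell_{\alpha,\beta}\rangle=V+o(1)+O(\alpha+\beta).\tag{13}$$

We apply (6) with

$$T=\kappa\sum_{i=1}^nf(\mathbf a_i).$$

Under $L_{\mathbf v}P_{\mathbf A}$ the column $\mathbf a_i$ has $\mu=\sqrt\lambda\,\bar v_i$ and $\nu=\lambda|v_i|^2$. By (11) and (13),

$$E_{\mathbf A}[LT]=\kappa q\sigma\,(V+O(\epsilon))=\Lambda(V+O(\epsilon)).\tag{14}$$

### 3.3 The weighted second moment

Let $E_{\mathbf v\mathbf v'}$ denote expectation under the probability measure $L_{\mathbf v}L_{\mathbf v'}P_{\mathbf A}/m(r)$. Then

$$E_{\mathbf A}[L^2e^{-T}]=E\big[m(r)\,E_{\mathbf v\mathbf v'}e^{-T}\big].\tag{15}$$

This measure is the law of $\mathbf A$ given that both outputs equal $\mathbf y$. Put $\mathbf U=\sqrt\lambda\,[\mathbf v,\mathbf v']$, with rows $\mathbf U_i$, and $\mathbf G=\begin{pmatrix}1&r\\ \bar r&1\end{pmatrix}$. By Gaussian conditioning, $\mathbf A$ has mean $[\mathbf y,\mathbf y]\mathbf G^{-1}\mathbf U^H$ and independent rows of covariance $\mathbf I-\mathbf U\mathbf G^{-1}\mathbf U^H\preceq\mathbf I$. Column $i$ thus has the parameters

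$$\mu_i=(1,1)\mathbf G^{-1}\mathbf U_i^H,\qquad\nu_i=\mathbf U_i\mathbf G^{-1}\mathbf U_i^H .$$

The columns outside $b\cup b'$ are i.i.d. with law $Q$ and are independent of the others.

Consider first a pair outside $\mathcal B$. Since $\|\mathbf G^{-1}\|\le1/0.475$, we have $\alpha_i,\beta_i\le20M\sigma$. Also $\nu_i\le4/5$, as follows.

- If $J\ge2$, then $\nu_i\le2(1+\epsilon)\epsilon/(1-\epsilon)$.
- If $J\le1$ and $i$ belongs to one support only, then $\nu_i\le0.525/(1-0.525^2)$.
- If $J=1$ and $i$ is the common index, then $1-\nu_i=(1-\lambda|v_i|^2)(1-\lambda|v_i'|^2)/(1-u^2)\ge0.475^2$.

So the estimates of section 3.2 apply. From $\mathbf G^{-1}=\mathbf I+O(\omega)$ we obtain, for $i\in b\cup b'$,

$$\alpha_i=\lambda S|v_i+v_i'|^2+O(\omega\sigma),\qquad\beta_i=\lambda p(|v_i|^2+|v_i'|^2)+O(\omega\sigma).$$

Write $\phi_i=\phi(\alpha_i,\beta_i)$. An index in exactly one support has $\phi_i=\phi(St,\sigma)+O((\epsilon+\omega)\sigma)$. For a common index, Taylor expansion at the origin gives

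$$\phi_i=2\phi(St,\sigma)+2\lambda S\,\partial_\alpha\phi(0,0)\,\mathrm{Re}(\bar v_iv_i')+O\big((\epsilon+\omega)\sigma+\sigma^2\big).$$

The middle terms sum to $O(\lambda p\omega)=O(q\sigma\omega)$. Hence

$$\sum_i\phi_i=q\sigma\big[2V+O(\epsilon+\omega+\sigma J/q)\big].\tag{16}$$

The dependence between the columns is handled by the Gaussian Hölder inequality [15, Theorem 1(i)]. It states that if jointly Gaussian vectors $X_i$ have covariance $\Sigma\preceq\mathrm{diag}(\theta_i\Sigma_{ii})$, then $E\prod g_i(X_i)\le\prod(Eg_i(X_i)^{\theta_i})^{1/\theta_i}$ for nonnegative $g_i$. We take $\theta_i=1/(1-\nu_i)$. Using $\theta_i\kappa|f|\le10\sqrt\kappa$ to expand the exponential, we get

$$\log E_{\mathbf v\mathbf v'}e^{-T}\le-\kappa\sum_i\phi_i+(1+o(1))\frac{\kappa^2}2\sum_i\frac{\langle f^2,\ell_{\alpha_i,\beta_i}\rangle}{1-\nu_i}.$$

By (13) the last sum is $n(V+o(1))+O(q\sigma)=n(V+o(1))$. With (16), this gives outside $\mathcal B$

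$$\log E_{\mathbf v\mathbf v'}e^{-T}\le\Lambda\big(-\tfrac32V+O(\epsilon)\big)+\mathcal E,\qquad\mathcal E=C\Lambda\Big(\omega+\frac{\sigma J}q\Big)=C\kappa(pu+\sigma^2J).\tag{17}$$

On $\mathcal B$ we bound the at most $2q$ dependent columns by $|f|\le2\kappa^{-1/2}$, which gives

$$\log E_{\mathbf v\mathbf v'}e^{-T}\le4q\sqrt\kappa+O(\Lambda)=o(q).\tag{18}$$

The bounds (17), (18) and the event $\mathcal B$ depend on the pair only through $(u,J)$. Given these, the phase of $r$ is uniform, so $m(r)$ may be replaced by $\bar m(u)$. The remaining expectations are estimated in the appendix.

*Lemma 1*: For every $K>0$, from some point of the sequence on and for all $\mathbf y\ne0$,

$$E[\bar m(u);\mathcal B]\le C_{\epsilon,K}\,\lambda^2n^{-2}(1+S^{-1/2})\exp(S-Kp-\epsilon^2q/64).$$

*Lemma 2*: From some point of the sequence on, the following hold.

(i) For $1/M\le S/p\le M$, $\ \log E[\bar m(u)e^{\mathcal E};\mathcal B^c]\le\Lambda(V+O(\epsilon))$.

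(ii) For all $\mathbf y$, $\ \log\big(1+E[\bar m(u)-1;\mathcal B^c]\big)\le\Lambda Y$. Here $Y=4\bar m(0.55)$ if $p$ is constant, and $Y=e^{2+6S/p}$ if $p\to\infty$.

By (17) and Lemma 2(i), the pairs outside $\mathcal B$ contribute at most $\exp(\Lambda(-V/2+C\epsilon))$ to (15). This quantity is at least $e^{-o(q)}$. By (18) and Lemma 1 with $K=M$, the contribution of $\mathcal B$ is at most this quantity times $C_{\epsilon,M}\lambda^2n^{-2}=o(\Lambda)$. Combining with (6) and (14),

$$D_{\mathbf y}\le\Lambda\big(V/2+O(\epsilon)\big)\qquad\text{for }1/M\le S/p\le M.\tag{19}$$

### 3.4 Averaging over the output

For the other outputs we use (6) with $T=0$ and Lemma 2(ii):

$$D_{\mathbf y}\le\Lambda Y+\log\big(1+E[\bar m(u);\mathcal B]\big).$$

The last term is zero unless $\lambda>\epsilon$, in which case $\Lambda\ge\epsilon^2/n$. Under $Q$ the variable $S$ is gamma with shape $p$, so $E[(1+S^{-1/2})e^{3S/4}]\le2\cdot4^p$. Lemma 1 with $K=2$ and the inequality $\log(1+x)\le\frac43x^{3/4}$ show that the mean of the last term is at most $C_\epsilon n^{-3/2}=o(\Lambda)$.

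The variables $Y$ do not depend on $\epsilon$ and are uniformly integrable. For constant $p$, $Y$ is one integrable function by (5). In the other case $Y$ is bounded in $L^2(Q)$ for $p\ge24$. Moreover $Q(S/p\notin[1/M,M])\to0$ as $M\to\infty$, uniformly in $p$. Thus (19) and (12) give

$$\limsup\frac{\Delta-\Delta^*}{\Lambda}\le C_M\epsilon+e_M,$$

where $e_M\to0$ as $M\to\infty$. Letting $\epsilon\to0$ and then $M\to\infty$ proves $\Delta\le\Delta^*+o(\Lambda)$.

## 4 CONVERSE FOR ARBITRARY INPUTS

This section does not use the distribution of $b$. Pass to a subsequence on which $\sigma\to\sigma_0$ and $\lambda\to\lambda_0$. If $\sigma_0=0$, then $N_kt^k\le\sigma^k$ gives $\Delta^*/\Lambda\to1/2$, and (3) with $l=n$ proves the converse.

Assume therefore that $\sigma_0>0$. Then $q=O(p)$ and $\rho\to0$. Choose inputs with $D=\Delta+o(\Lambda)$. By section 3, $D=O(q^2/n)$, so we may assume $nD/q^2\to d<\infty$. We must show that, along a subsequence,

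$$2d\ge\lim\sum_{k\ge1}N_k^2t^{2k}.\tag{20}$$

### 4.1 Reduction to one active column

Given $(b,\mathbf v)$, the output is $\mathcal{CN}(0,\tau\mathbf I)$ with $\tau=1-\lambda+\lambda\|\mathbf v\|^2$. Hence $S=\tau S'$, where $S'$ is gamma with shape $p$ and is independent of $(b,\mathbf v)$. We first show that $\tau\to1$ in probability.

If $p$ is constant, then $D(P_{\mathbf y}\|Q)\le D\to0$, so $P_{\mathbf y}\to Q$ in total variation. Thus $\log\tau+\log S'$ converges in law to $\log S'$. The characteristic function of $\log S'$ has no zeros, so $\log\tau\to0$ in probability.

If $p\to\infty$, then $D(P_{\mathbf y}\|Q)=o(p)$. For each $\eta>0$ the event $\mathcal A=\{|S/p-1|>\eta\}$ has exponentially small $Q$-probability in $p$. So $P_{\mathbf y}(\mathcal A)\le(D+\log2)/\log(1/Q(\mathcal A))\to0$. Since also $S'/p\to1$, the claim follows.

Choose an index $\iota$ uniformly from $b$, and now put $\mathbf a=\mathbf a_\iota$ and $r=\sqrt{\lambda/\tau}\,v_\iota$. Given $(b,\mathbf v,\iota)$, the pair $(\mathbf a,\mathbf y/\sqrt\tau)$ is standard Gaussian with correlation $r$. By bounded convergence,

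$$qE|r|^2=E\big[1-(1-\lambda)/\tau\big]\to\lambda_0.\tag{21}$$

Let $f(\mathbf a,\mathbf y)$ be bounded below, with mean zero under $\mathbf a\sim Q$ for every $\mathbf y$. Given $\mathbf y$, apply the Donsker-Varadhan inequality to the test function $\rho\sum_if(\mathbf a_i,\mathbf y)$. The columns outside $b$ are independent of $\mathbf y$, so their terms have mean zero. By (2),

$$\frac{nD}{q^2}\ge Ef(\mathbf a,\mathbf y)-\rho^{-2}E\log\int e^{\rho f(\cdot,\mathbf y)}dQ.\tag{22}$$

If $p$ is constant, put $\zeta=(\mathbf a,\mathbf y)$ and $\pi_0=Q\times Q$. If $p\to\infty$, put $\zeta=|\mathbf y^H\mathbf a|^2/\|\mathbf y\|^2$ and let $\pi_0$ be the unit exponential law. This is the law of $\zeta$ under $\mathbf a\sim Q$ for every $\mathbf y\neq0$. In each case we show below that $\zeta$ has a limit law $\pi$ along a subsequence.

For a bounded continuous $g$, use (22) with $f$ equal to $g(\zeta)$ minus its mean over $\mathbf a\sim Q$. The last term of (22) is half the expected conditional variance, up to $O(\rho)$. Hence

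$$d\ge\int g\,d\pi-\int g\,d\pi_0-\tfrac12\mathrm{Var}_{\pi_0}g .$$

By scaling $g$ and applying the Riesz representation theorem, $\pi$ has a density with

$$\int\Big(\frac{d\pi}{d\pi_0}-1\Big)^2d\pi_0\le2d.\tag{23}$$

### 4.2 A fixed number of measurements

Here $q$ is bounded, so we may take it constant. We may also assume that $r$ converges in law to some $r_\infty$ in the closed unit disc. Since $\tau\to1$, the limit $\pi$ is the mixture of standard pairs with correlation $r_\infty$. By (21), $E|r_\infty|^2=\lambda_0/q$.

The orthonormal functions $\mathcal K_k/N_k$ have $\pi$-means

$$N_kE|r_\infty|^{2k}\ge N_k(\lambda_0/q)^k,$$

by Jensen's inequality. Bessel's inequality and (23) give (20).

### 4.3 A growing number of measurements

Here $\zeta$ has the law of $\big||r|\sqrt{S'}+\sqrt{1-|r|^2}\,Z\big|^2$, with $r$, $S'$ and $Z\sim\mathcal{CN}(0,1)$ independent. By (21), $pE|r|^2\to\sigma_0$. Along a subsequence $p|r|^2$ therefore converges in law to some $X\ge0$, and $\pi$ is the law of $|\sqrt X+Z|^2$. Also $E\zeta\to1+\sigma_0$.

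We must exclude a loss of energy to a few large symbols. Apply (22) to the centered version of $K\zeta1_{\{\zeta>B\}}$, whose exponential moment is finite once $\rho K<1$. In the limit,

$$\limsup E[\zeta;\zeta>B]\le\frac dK+\int_B^\infty\Big(s+\frac K2s^2\Big)e^{-s}ds .$$

Letting $B\to\infty$ and then $K\to\infty$ shows that the variables $\zeta$ are uniformly integrable. Hence $EX=\sigma_0$.

By (23) all moments of $\pi$, and so of $X$, are finite. The Laguerre polynomials are orthonormal under $\pi_0$, and the $k$-th has $\pi$-mean $(-1)^kEX^k/k!$. The inequalities of Bessel and Jensen give

$$2d\ge\sum_{k\ge1}\frac{\sigma_0^{2k}}{k!^2}.$$

Since $N_kt^k\to\sigma_0^k/k!$ and $N_kt^k\le2^{1-k}$, this is (20). The proof of Theorem 1 is complete.

## 5 THE ASYMPTOTIC HIGH-DIMENSIONAL CASE

By (3) with $l=q$, the interval $[I_{MIMO},\,p\log(1+SNR)]$ has length at least $\frac3{14}\lambda^2p^2/q$. Theorem 1(a) places $I_M$ within a fraction $O(q/n)$ of this length from the upper end. It also shows that the total loss $\Delta$ tends to zero if and only if $\lambda p=o(\sqrt n)$, whatever the support size $q>p$.

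Let $\bar R=\big(R_c+\log\binom nq\big)/p$ be the required information per measurement. Reliable decoding of the message and the support needs $1+SNR\ge e^{\bar R}$. By Theorem 1(a) it is possible as soon as

$$1+SNR>e^{\bar R}\,e^{C_0p/n}.\tag{24}$$

The corresponding estimate in [1, section 5] has a penalty factor depending on $q/p$, which approaches 4.3 dB as $q/p\to1$. Equation (24) shows that this penalty disappears as $p/n\to0$.

If $p\to\infty$, $p/n\to0$ and $\lambda p/q\to\sigma_0>0$, Theorem 1(b) takes the form

$$I_M=p\log(1+SNR)-(1+o(1))\frac{q^2}{2n}\big(I_0(2\sigma_0)-1\big).\tag{25}$$

For any $q>p$, (3) and (10) show that when $p/n\to0$ the loss is at most $4/3+o(1)$ times that of a MIMO system with all $n$ inputs active.

Finally, Gaussian codebooks are not optimal. Fix $p$, $q$ and the SNR. With i.i.d. Gaussian $\mathbf x^0$, the output is a nondegenerate scale mixture of Gaussians whose law does not depend on $n$. By (2) the loss is at least the positive constant $D(P_{\mathbf y}\|Q)$, while the optimal loss is of order $1/n$.

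## 6 CONCLUDING REMARKS

We determined the order of the capacity gap of the sparse Gaussian sensing channel throughout the sub-Landau range, and its leading constant when $p/n\to0$. The order is set by the number of possible positions $n$. The support size affects only the constant, because a receiver which must decode the support gains from all $n$ columns of the matrix.

The proof does not give a numerical value for $C_0$ or a rate of convergence in Theorem 1(b); for a given system one can evaluate (3) and (8). When $p/n$ stays bounded away from zero, the theorem gives only the order of the gap. The argument uses the independent Gaussian columns, and no claim is made for the Fourier matrices also considered in [1].

## APPENDIX: THE OVERLAP ESTIMATES

We use $E\binom Jk\le\binom qk\rho^k$, which gives

$$P(J\ge k)\le2^q\rho^k,\qquad Ex^J\le\exp\Big(\frac{q^2}n(x-1)\Big)\quad(x\ge1).\tag{26}$$

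### Proof of Lemma 1

We may assume $\lambda>\epsilon$, so the factor $\lambda^2$ can be absorbed in the constant. Apply $I_0(x)\le Ce^x/\sqrt{1+x}$ in (5). The exponent becomes $2Su/(1+u)\le S$, and $1+2Su/(1-u^2)\ge\min(1,S)/(1-u^2)$. Since $u\le\omega$,

$$\bar m(u)\le C(1+S^{-1/2})\,e^S(1-\omega^2)^{1/2-p},$$

with $C$ absolute. It remains to bound $\Omega=E[(1-\omega^2)^{1/2-p};\mathcal B]$.

The first $q-1$ energies in (11) have a density of at most $\epsilon^{1-q}$. For a vector uniform on the sphere their density is $(q-1)!/q^{q-1}\ge e^{1-q}$. So the density of $\mathbf x^0$ relative to the uniform law is at most $(e/\epsilon)^{q-1}$.

Under the uniform law, given $b$ and $\mathbf v'$, the variable $\omega^2$ is stochastically at most a Beta$(1,q-1)$ variable. Hence for the input (11),

$$E\big[(1-\omega^2)^{3/2-q}\,\big|\,b,b'\big]\le2(q-1)(e/\epsilon)^{q-1}\le(2e/\epsilon)^{q-1}.$$

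Put $\theta=(q-1)/p\ge1$. As $(p-\frac12)\theta\le q-\frac32$, the conditional $L^\theta$ norm of $(1-\omega^2)^{1/2-p}$ is at most $(2e/\epsilon)^p$. Choose $\rho_0\in(0,1)$ with $\rho_0^{\epsilon/2}\le\epsilon\,e^{-K-2}/(4e)$.

Suppose $\rho\le\rho_0$. On $\mathcal B$ we have $J\ge k:=\max(2,\lceil\epsilon q/2\rceil)$. Indeed $u>\epsilon$ implies $J>\epsilon q/2$, and $t>\epsilon$ implies $k=2$. By (26),

$$\Omega\le(4e/\epsilon)^q\,\frac{q^2}{n^2}\,\rho_0^{\epsilon q/2-2}\le\rho_0^{-2}n^{-2}e^{-Kp-q}.$$

Suppose $\rho>\rho_0$. Then $q>\rho_0n$ and $p=o(n)$, so eventually $t\le\epsilon$ and $\theta\ge2$. Hoeffding's inequality for the independent phases gives $P(\omega>\epsilon\,|\,b,b')\le4e^{-\epsilon^2q/16}$. By the Cauchy-Schwarz inequality, eventually

$$\Omega\le2(2e/\epsilon)^pe^{-\epsilon^2q/32}\le n^{-2}e^{-Kp-\epsilon^2q/64}.$$

This proves the lemma.

### Proof of Lemma 2 for constant $p$

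For (i), $S$ is bounded, so $\bar m(u)=O(1)$ and $\bar m'(u)=O(u)$ on $[0,0.55]$. Also $\mathcal E=O(\Lambda)\to0$ and $E\mathcal E=O(\Lambda(n^{-1/2}+\kappa))=o(\Lambda)$. Thus

$$E[\bar m(u)e^{\mathcal E};\mathcal B^c]\le1+E[\bar m(u)-1;\mathcal B^c]+o(\Lambda).$$

If $J=0$, then $\bar m(u)=1$. If $J=1$, then

$$\bar m(u)-1\le\bar m((1+\epsilon)t)-1=\sigma^2(V+O(\epsilon)).$$

If $J\ge2$, then outside $\mathcal B$ we have $u\le\epsilon$ and $\bar m(u)-1\le(c_1+O(\epsilon))u^2$. Here $c_1t^2\le\sigma^2V$ and $E[u^2|J]\le(1+\epsilon)^2t^2J$. Summing the cases,

$$E[\bar m(u)-1;\mathcal B^c]\le\sigma^2(V+O(\epsilon))\,EJ=\Lambda(V+O(\epsilon)).$$

For (ii), the coefficients in (5) are nonnegative, so $\bar m(u)-1\le4u^2\bar m(0.55)$ outside $\mathcal B$. The claim follows from $Eu^2=\lambda^2/n\le\Lambda$.

### Proof of Lemma 2 for $p\to\infty$

Now $t\to0$, so eventually $u\le\epsilon$ everywhere outside $\mathcal B$. The function $\log I_0$ is convex and vanishes at zero, so $I_0(x)I_0(x')\le I_0(x+x')$ for $x,x'\ge0$. It also satisfies $\log I_0(x)\ge\frac15\min(x,x^2)$. For $u\le\epsilon$ this gives, eventually,

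$$e^{2pu^2}\le I_0(10\epsilon pu),\qquad e^{C\kappa pu}\le I_0(\epsilon pu)\,e^{O(\kappa^2/\epsilon^2)}.$$

Note that $\kappa^2=\Lambda/n=o(\Lambda)$. By (5), outside $\mathcal B$ and for every $S$,

$$\bar m(u)\le e^{2pu^2}I_0\Big(\frac{2Su}{1-\epsilon^2}\Big)\le I_0\Big(\Big(\frac{2S}{1-\epsilon^2}+10\epsilon p\Big)u\Big).\tag{27}$$

Given the supports and the amplitudes, averaging over the phases gives, for $s\ge0$,

$$EI_0(su)=Ee^{s\,\mathrm{Re}\,r}=\prod_{i\in b\cap b'}I_0(s\lambda|v_iv_i'|)\le I_0((1+\epsilon)st)^J.\tag{28}$$

For (i), take $s=2S/(1-\epsilon^2)+11\epsilon p$. By (26)–(28),

$$\log E[\bar m(u)e^{\mathcal E};\mathcal B^c]\le o(\Lambda)+\frac{\Lambda}{\sigma^2}\Big(I_0((1+\epsilon)st)\,e^{C\kappa\sigma^2}-1\Big).$$

Here $(1+\epsilon)st=2St+O(\epsilon\sigma)$ and $St=O(\sigma)$. Also $I_0'(x)=O(x)$ on bounded intervals, and (5) gives $\bar m(t)=I_0(2St)+O(\sigma^2/p)$. By (12) the right side is $\Lambda(V+O(\epsilon))$.

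For (ii), (27) gives $\bar m(u)\le I_0((3S+p)u)$ outside $\mathcal B$. By (26), (28) and the inequality $I_0(\sigma x)-1\le\sigma^2(I_0(x)-1)$,

$$\log\big(1+E[\bar m(u)-1;\mathcal B^c]\big)\le\frac\Lambda{\sigma^2}\big(I_0(2t(3S+p))-1\big)\le\Lambda e^{2+6S/p}.$$

This proves the lemma.
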